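# On the Extensions of Asynchronous TeamLTL that Stay within HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear temporal logic (LTL) is lifted to sets of traces by trace quantifiers in HyperLTL, and by team semantics in TeamLTL. Kontinen, Sandström and Virtema translated two set-based asynchronous team logics into HyperLTL: TeamLTL with the Boolean disjunction, and the left-downward closed fragment of TeamLTL with the Boolean negation. We ask which HyperLTL sentences can be added to these logics as atoms without losing translatability, assuming an infinite supply of propositions. For the logic with negation, we show that they are exactly the Boolean combinations of ω-regular trace properties that satisfy two pumping conditions. For the logic with disjunction and downward closed atoms the answer is the same, and it suffices to translate a single formula. Consequently HyperLTL has a largest fragment closed under the team connectives, where the left argument of until is required to be downward closed. This fragment consists of Boolean combinations of universal sentences. It is strictly larger than the Boolean closure of one-variable HyperLTL, but the two agree on sentences whose quantifier-free part is a safety property.

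## 1 Introduction

Since the work of Pnueli [16], linear temporal logic (LTL) has been a standard language for specifying the individual executions of a system. Requirements that compare executions, as those of information flow security do, are called *hyperproperties* [6]. HyperLTL [5] expresses them by quantifying over traces, which are then read in lockstep. TeamLTL [12] instead evaluates a formula on a set of traces, called a *team*. Under its asynchronous semantics, the future, globally and until operators may advance different traces by different amounts.

The relation between the two approaches depends on the semantics. Synchronous TeamLTL is incomparable with HyperLTL [12], and so is the asynchronous hyperlogic A-HyperLTL [2]. The set-based asynchronous team semantics of [10] behaves differently. Kontinen, Sandström and Virtema [11] proved that

$$\mathrm{TeamLTL}(\veebar)\equiv \mathrm{PBC}(\forall\mathrm{HyperLTL}),\qquad \text{left-dc-}\mathrm{TeamLTL}({\sim})\equiv \mathrm{BC}(\forall\mathrm{HyperLTL}).$$

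Here $\veebar$ and $\sim$ are the Boolean disjunction and negation. The right-hand sides are the positive and the full Boolean closure of the sentences with one universal quantifier.

Thus two logics that split teams and move traces independently translate into HyperLTL, which has neither ability, and they occupy only a small part of it. Team logics are designed to be extended by new atoms, so it is natural to ask how much of the remaining room can be used. *Which HyperLTL sentences can be added as atoms so that the resulting logic still translates into HyperLTL?* This is a maximality question in the spirit of Lindström [13].

Earlier work gives examples of both outcomes. The generalised atoms of [10, 18] depend only on the combinations of truth values that finitely many LTL formulae take in the team, and they can be eliminated using $\sim$. On the other hand, Bartocci et al. [1] proved that HyperLTL cannot express certain independence requirements that change on each trace at a moment of its own. Their slicing of teams is essentially the team formula

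$$\Delta\varphi := d\mathbin{\mathsf U}(\neg d\wedge\varphi),\qquad d\text{ a fresh proposition},$$

which evaluates $\varphi$ after an initial delay has been removed from every trace. We know of no earlier general criterion. Our proofs use an interchangeability relation familiar from the study of recognisable relations [4, 14]. Those works treat relations of fixed arity, whereas a team may be infinite.

**Our contribution.** We assume infinitely many propositions and compare formulae over all teams. We call a property *tame* if it is a Boolean combination of ω-regular trace properties and satisfies the pumping conditions of Definition 4.

- An arbitrary HyperLTL sentence can be added to left-dc-TeamLTL($\sim$) without leaving HyperLTL if and only if it is tame (Theorem 14).
- A satisfiable downward closed sentence $\varphi$ can be added to TeamLTL($\veebar$) without leaving HyperLTL if and only if it is tame. This holds if and only if the single formula $\Delta\varphi$ is expressible in HyperLTL (Theorem 13).
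- Neither logic of [11] is maximal, because one trace can serve as a clock for the others whatever their delays. However, a tame sentence whose quantifier-free part is a safety property is already expressible in $\mathrm{BC}(\forall\mathrm{HyperLTL})$ (Theorem 18).
- Tameness of universal sentences is decidable (Corollary 19).

The main step is a preservation theorem of Łoś–Tarski type. If $\varphi$ is downward closed and $\Delta\varphi$ is expressible in HyperLTL, with any quantifier prefix, then every violation of $\varphi$ is witnessed by boundedly many traces.

## 2 Preliminaries

Let $\mathrm{AP}$ be a countably infinite set of propositions. A *trace* is a sequence $t\in(2^{\mathrm{AP}})^\omega$. We write $t[i]$, $t[i,j)$ and $t[i,\infty]$ for its letters, factors and suffixes. A *team* is a set of traces, and a *property* is a set of teams. We identify formulae with the properties they define. A property is *downward closed* if it is preserved under subsets, and *upward closed* if it is preserved under supersets.

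For $f\colon T\to\mathcal P(\mathbb N)$ put $T[f,\infty]=\{t[i,\infty]\mid t\in T,\ i\in f(t)\}$. In the next definition $f$ and $f'$ take nonempty values. We write $f'<f$ if, for every $t$ in the domain of $f'$, we have $\min f'(t)\le\min f(t)$ and, when $f(t)$ is finite, all elements of $f'(t)$ are smaller than $\max f(t)$.

**Definition 1 (Team connectives [10, 11]).** A team satisfies a literal $p$ or $\neg p$ if all its traces do. The connectives $\wedge$, $\veebar$ and $\sim$ are intersection, union and complement of properties. Furthermore:

- $T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$.
- $T\models\mathsf X\varphi$ iff $\{t[1,\infty]\mid t\in T\}\models\varphi$.
- $T\models\mathsf G\varphi$ iff $T[f,\infty]\models\varphi$ for all $f$.
- $T\models\varphi\mathbin{\mathsf U}\psi$ iff there is $f$ with $T[f,\infty]\models\psi$ such that either $T'=\{t\in T\mid f(t)\ne\{0\}\}$ is empty, or $T'[f',\infty]\models\varphi$ for all $f'<f$ with domain $T'$.

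We put $\top=p\vee\neg p$. For $M\subseteq\mathbb N$ let $M^-=\{i\mid i<j\text{ for some }j\in M\}$, and let $f^-(t)=f(t)^-$. On $T'$, the function $f^-$ is the pointwise largest $f'<f$. Hence, for downward closed $\varphi$,

$$T\models\varphi\mathbin{\mathsf U}\psi\iff\text{for some }f,\ T[f,\infty]\models\psi,\text{ and }T[f^-,\infty]\text{ is empty or satisfies }\varphi.\tag{1}$$

All connectives except $\sim$ preserve downward closure and truth in the empty team.

A HyperLTL sentence has the form $Q_1\pi_1\cdots Q_n\pi_n\,\theta$. Its quantifiers range over the team. Its *matrix* $\theta$ is an LTL formula over the propositions $p_{\pi_i}$, evaluated synchronously on the chosen traces. A property is *definable* if a HyperLTL sentence defines it. Definable properties are closed under Boolean operations [11]; a vacuous leading quantifier sets the value on the empty team. The universal fragment is denoted by $\forall^*\mathrm{HyperLTL}$. We write $\mathcal L\le\mathcal L'$ if every property expressible in $\mathcal L$ is expressible in $\mathcal L'$.

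**Definition 2 (Extensions by an atom).** Let $\varphi$ be a HyperLTL sentence. The logic $\mathrm{TeamLTL}(\veebar,\varphi)$ is built from the literals and $\varphi$ by $\wedge,\vee,\veebar,\mathsf X,\mathsf G,\mathsf U$. The logic $\text{left-dc-}\mathrm{TeamLTL}({\sim},\varphi)$ also allows $\sim$, but neither $\sim$ nor $\varphi$ may occur under $\mathsf G$ or in the left argument of $\mathsf U$. Omitting $\varphi$ gives the logics of [11].

A class of properties is *team-closed* if it contains the literals and is closed under $\wedge,\vee,\veebar,\sim,\mathsf X,\mathsf G$, and under $\mathsf U$ with a downward closed left argument.

Every property we consider depends only on the projection of the team to some finite $P\subseteq\mathrm{AP}$. We may therefore study it on teams $T\subseteq\Sigma^\omega$, where $\Sigma=2^P$. Choose $d\notin P$, and put $\#=\{d\}$ and $\Sigma_\#=\Sigma\cup\{\#\}$. By (1), the formula $\Delta\varphi$ says that $d$ fails somewhere on every trace, and that the suffixes starting at the first failures form a model of $\varphi$. In particular, for any family of traces $t_j\in\Sigma^\omega$ and delays $i_j\in\mathbb N$,

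$$\{\#^{i_j}t_j\mid j\in J\}\models\Delta\varphi\iff\{t_j\mid j\in J\}\models\varphi.\tag{2}$$

Traces $t,t'\in\Sigma^\omega$ are *interchangeable*, written $t\approx_\varphi t'$, if $Y\cup\{t\}$ and $Y\cup\{t'\}$ agree on $\varphi$ for every $Y\subseteq\Sigma^\omega$. Two *finite* teams that meet the same $\approx_\varphi$-classes agree on $\varphi$, as their traces can be replaced one at a time by fixed representatives.

We regard a tuple of words of equal length as a word over a product alphabet, and call its components *tracks*. A set of tuples of infinite words is *regular* if it is definable in monadic second-order logic over $(\mathbb N,<)$, and *first-order* if it is definable in first-order logic. We use the following classical results, where $\Gamma$ is a finite alphabet.

**(A)** [3, 15] Every nonempty regular $L\subseteq\Gamma^\omega$ contains an ultimately periodic word, which can be computed. Every regular $L$ is *recognised* by a morphism $h$ from $\Gamma^+$ to a finite semigroup. This means that whether $x_0x_1\cdots\in L$ depends only on the sequence $h(x_0),h(x_1),\dots$

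**(B)** (See [7].) A language is first-order iff it is LTL-definable. A regular $L\subseteq\Gamma^\omega$ is first-order iff there is $N\ge1$ such that, for all $x,y\in\Gamma^*$, $u\in\Gamma^+$ and $t\in\Gamma^\omega$,

$$xu^Nt\in L\Leftrightarrow xu^{N+1}t\in L\qquad\text{and}\qquad x(u^Ny)^\omega\in L\Leftrightarrow x(u^{N+1}y)^\omega\in L.$$

This condition is decidable, and it persists when $N$ is increased. It is usually stated for ultimately periodic $t$, which is equivalent by (A).

**(C)** (Łoś–Tarski, see [9, Section 6.5].) A first-order sentence that is preserved under extensions between models of a theory is equivalent, modulo that theory, to an existential sentence.

**Remark 3.** Let $\psi$ be definable, and let $D(x)$, for $x\in\Gamma^\omega$, be teams over a fixed finite alphabet such that the relation $t\in D(x)$ is regular. Then $\{x\mid D(x)\models\psi\}$ is regular. Indeed, the trace quantifiers become monadic quantifiers relativised to $D(x)$.

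## 3 Extensions of TeamLTL within HyperLTL

We first introduce the tame properties and show that they are definable and team-closed. We then prove some propositions about delays, which lead to the converse and to the main theorems. Finally we compare the outcome with the one-variable fragments.

### 3.1 Tame properties

**Definition 4 (Tameness).** A property $\varphi$ is *decomposable* if the traces can be partitioned into finitely many regular sets, called *blocks*, so that the truth of $\varphi$ in a team depends only on which blocks the team meets. Equivalently, $\varphi$ is a Boolean combination of conditions $T\subseteq L$ with $L$ regular.

A decomposable property $\varphi$ is *tame* if there is $N\ge1$ such that the following hold for all teams $Y$, traces $t$ and finite words $x,u,x_i,u_i,y_i$, where $u$ and the $u_i$ are nonempty.

- **(P1)** The teams $Y\cup\{xu^Nt\}$ and $Y\cup\{xu^{N+1}t\}$ agree on $\varphi$.
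- **(P2)** For every $k\geq 1$, if $|u_1|=\dots=|u_k|$ and $|y_1|=\dots=|y_k|$, then $\{x_i(u_i^Ny_i)^\omega\mid i\le k\}$ and $\{x_i(u_i^{N+1}y_i)^\omega\mid i\le k\}$ agree on $\varphi$.

Thus a single factor may be pumped on one trace alone, whereas periods are pumped on all traces at once. For $k\ge1$ define

$$L_k(\varphi)=\{(\#^{i_1}t_1,\dots,\#^{i_k}t_k)\mid i_j\in\mathbb N,\ t_j\in\Sigma^\omega,\ \{t_1,\dots,t_k\}\models\varphi\}.$$

If $\varphi$ is decomposable, these languages are regular.

**Proposition 5.** *For a decomposable property $\varphi$ with $m$ blocks, the following are equivalent.*

1. *$\varphi$ is tame.*
2. *For every $k\ge1$ there is a first-order formula $\chi_k^\varphi(z_1,\dots,z_k)$ that holds in a tuple $(t_1,\dots,t_k)$ iff $\{t_1[z_1,\infty],\dots,t_k[z_k,\infty]\}\models\varphi$.*
3. *$L_{2m}(\varphi)$ is first-order.*

*Moreover, these conditions hold if $\Delta\varphi$ is definable.*

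*Proof.* The formula $\chi^\varphi_k$ exists iff $L_k(\varphi)$ is first-order. In one direction, let $z_j$ be the first position of track $j$ that does not carry $\#$. In the other, read the letters of track $j$ before $z_j$ as $\#$. In particular, 2 implies 3.

Assume 1, with $N\ge2$. We verify the conditions of (B) for $L_k(\varphi)$. Passing between the exponents $N$ and $N+1$ does not affect whether all tracks lie in $\#^*\Sigma^\omega$, so assume that they do. In the first condition, every track of $u$ then lies in $\#^+$ or in $\Sigma^+$. Pumping a track of the former kind only changes a delay. Tracks of the latter kind can be pumped one at a time by (P1). In the second condition, $u$ and $y$ contain no $\#$, and (P2) applies. This proves 2.

Assume 3, and take $N$ from (B). In (P1) we may shrink $Y$ to at most $m$ traces meeting the same blocks. Form the tuple with tracks $xu^Nt$ and $\#^{|xu^N|}s$ for $s\in Y$, repeating a track to reach arity $2m$. The first condition of (B) gives (P1). In (P2) we may keep at most $2m$ indices without changing the blocks met by either team. Pad the words $x_i$ on the left with $\#$ to a common length, and again repeat a track if necessary. The second condition of (B) gives (P2).

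Finally, suppose that a sentence defines $\Delta\varphi$. Replace its quantifiers by conjunctions and disjunctions over $k$ tracks, and require all tracks to lie in $\#^*\Sigma^\omega$. By (2), this defines $L_k(\varphi)$ in first-order logic. ∎

**Proposition 6.** *Every tame property is expressible in $\mathrm{BC}(\forall^*\mathrm{HyperLTL})$. If it is also downward closed and satisfiable, it is expressible in $\forall^*\mathrm{HyperLTL}$.*

*Proof.* Let $\varphi$ be tame with $m$ blocks. By Proposition 5 and (B), the condition $\{\pi_1,\dots,\pi_k\}\models\varphi$ is expressed by a matrix. If $\varphi$ is downward closed and satisfiable, it is equivalent to the universal closure of this matrix for $k=m$.

For the general case we use the usual difference chain argument. A *chain of length $j$* in $T$ is a sequence $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_j\subseteq T$ along which the truth value of $\varphi$ changes at every step. Every step meets a new block, so $j\le m$. We may also shrink the $S_i$ to nested sets of at most $m$ traces that meet the same blocks as before. Hence, for $1\le j\le m$, the existence of a chain of length $j$ is expressed by an existential sentence.

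The last set of a longest chain agrees with $T$ on $\varphi$, since otherwise $T$ could be appended. So the parity of the greatest length determines whether $T\models\varphi$. ∎

**Proposition 7.** *The tame properties form a team-closed class.*

*Proof.* We check decomposability and condition 2 of Proposition 5. Literals and Boolean operations are immediate. Let $\varphi$ and $\psi$ be tame. By taking a common refinement, we may assume that they have the same blocks $K_1,\dots,K_m$.

A team satisfies $\varphi\vee\psi$ iff the set of blocks it meets is the union of a set that makes $\varphi$ true and a set that makes $\psi$ true. The formula $\chi_k^{\varphi\vee\psi}$ is a disjunction over the covers $I\cup J=\{1,\dots,k\}$, where an empty part contributes a truth constant. For $\mathsf X\varphi$, use the blocks $\{t\mid t[1,\infty]\in K_j\}$ and the formulae $\chi_k^\varphi(z_1+1,\dots,z_k+1)$.

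Consider $\varphi\mathbin{\mathsf U}\psi$ with $\varphi$ downward closed. The *profile* of a nonempty set $M\subseteq\mathbb N$ on a trace $t$ is the pair $(A,B)$, where $A$ is the set of blocks met by $\{t[i,\infty]\mid i\in M\}$, and $B$ is the corresponding set for $M^-$. Let $\mathrm{Pr}(t)$ be the set of all profiles on $t$. The map $\mathrm{Pr}$ takes finitely many values and has regular fibres. Each $\mathrm{Pr}(t)$ is closed under componentwise unions, because $(M\cup M')^-=M^-\cup M'^-$.

Whether $f$ is a witness in (1) depends only on the union of the profiles of the sets $f(t)$. Suppose that $f$ is a witness for $T$, and that $T^*$ realises the same values of $\mathrm{Pr}$ as $T$. On $t^*\in T^*$, choose a set whose profile is the union of the profiles used on the traces $t\in T$ with $\mathrm{Pr}(t)=\mathrm{Pr}(t^*)$. The total union is unchanged, so this is a witness for $T^*$. Hence $\varphi\mathbin{\mathsf U}\psi$ is decomposable.

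Every $M$ has a subset of at most $m+1$ elements with the same profile $(A,B)$. To obtain it, keep one position for each block in $A$, and one position beyond the first occurrences of all blocks in $B$. Consequently $\chi_k^{\varphi\mathbin{\mathsf U}\psi}$ may say that there are positions $y_{i,j}\ge z_i$, for $i\le k$ and $j\le m+1$, such that

- the suffixes $t_i[y_{i,j},\infty]$ together satisfy $\psi$, and
- any $m$ suffixes $t_i[w,\infty]$ with $i\le k$ and $z_i\le w<\max_j y_{i,j}$, repetitions allowed, together satisfy $\varphi$.

Both conditions are first-order. The second expresses the last clause of (1), since $\varphi$ is downward closed and has $m$ blocks. If several indices describe the same trace $t_i[z_i,\infty]$, we obtain $f$ by uniting the sets of offsets chosen for them.

Finally, $\mathsf G\varphi$ is equivalent to ${\sim}(\top\mathbin{\mathsf U}{\sim}\varphi)$. ∎

### 3.2 Delays

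We now show that definability of $\Delta\varphi$ forces an upward or downward closed sentence $\varphi$ to be decomposable. The first proposition supplies the blocks. The next three reduce arbitrary teams to teams of bounded size.

**Proposition 8.** *Let $\approx$ be an equivalence relation on $\Sigma^\omega$ such that $E=\{(\#^it,\#^jt')\mid i,j\in\mathbb N,\ t\approx t'\}$ is regular. Then $\approx$ has finitely many classes, and they are regular.*

*Proof.* Let $h$ recognise $E$, and define a morphism on $\Sigma^+$ by

$$\lambda(u)=\big(h(u,\#^{|u|}),\,h(u,u)\big).$$

The word $(u,\#^{|u|})(t,ut)$ belongs to $E$. If $\lambda(u)=\lambda(u')$, then so does $(u',\#^{|u'|})(t,ut)$. Therefore

$$\lambda(u)=\lambda(u')\implies ut\approx u't\text{ for all }t.\tag{3}$$

Every ultimately periodic trace can be written as $uv^\omega$ with $u,v\in\Sigma^+$, $\lambda(vv)=\lambda(v)$ and $\lambda(uv)=\lambda(u)$. We claim that the pair $(\lambda(u),\lambda(v))$ determines its class. By (3), it suffices to prove $uv^\omega\approx uw^\omega$ when $\lambda(w)=\lambda(v)$.

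Replacing $v$ and $w$ by powers, we may assume that $|v|=|w|$ and that $\alpha=h(v,w)$ is idempotent. Put $\beta=h(w,v)$ and $e=h(v,v)=h(w,w)$, and note that $e$ is idempotent. For a nonempty binary word $s$, let $[s]$ be the trace obtained from $us^\omega$ by substituting $v$ for $0$ and $w$ for $1$. We have two rules.

- If $s'$ is a cyclic rotation of $s$, then $[s]\approx[s']$. This follows from (3) and $\lambda(uv)=\lambda(uw)=\lambda(u)$.
- For $|s|=|s'|$, whether $[s]\approx[s']$ depends only on the product of the columns of $(s,s')$. Here $(0,1)$ counts as $\alpha$, $(1,0)$ as $\beta$, and the other two columns as $e$.

By rotation, $[01]\approx[10]$, and this pair has product $\alpha\beta$. The pair $(001,110)$ has product $\alpha\alpha\beta=\alpha\beta$ as well. Hence $[001]\approx[110]\approx[101]$. Now $(001,101)$ has product $\alpha ee=\alpha e$, as do $(00,10)$ and $(01,11)$. We conclude that

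$$uv^\omega=[00]\approx[10]\approx[01]\approx[11]=uw^\omega.$$

So the ultimately periodic traces lie in finitely many classes. We finish as in [14]. The relation $\approx$ is regular, and hence so is the class of each ultimately periodic trace. The complement of the union of these classes is regular and contains no ultimately periodic trace, so it is empty. ∎

**Proposition 9.** *If $\Delta\psi$ is definable, there is a morphism $g$ from $\Sigma^+$ to a finite semigroup such that $g(u)=g(u')$ implies $ut\approx_\psi u't$ for all $t\in\Sigma^\omega$.*

*Proof.* Take a sentence for $\Delta\psi$, with $n$ variables, and let $h$ recognise its matrix over $\Sigma_\#^n$. For $I\subseteq\{1,\dots,n\}$, let $u_I$ be the word with $u$ on the tracks in $I$ and $\#^{|u|}$ on the other tracks. Put $g(u)=(h(u_I))_I$.

Suppose that $g(u)=g(u')$ and $Y\subseteq\Sigma^\omega$. The natural bijection from $\#^{|u|}Y\cup\{ut\}$ to $\#^{|u'|}Y\cup\{u't\}$ changes an $n$-tuple only by replacing a prefix $u_I$ with $u'_I$. It therefore preserves the matrix, and the two teams agree on $\Delta\psi$. Now apply (2). ∎

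Given a morphism $g$ from $\Sigma^+$ to a finite semigroup, write $t\simeq t'$ if there is $c\ge1$ with

$$t[c,\infty]=t'[c,\infty]\quad\text{and}\quad g(t[0,c))=g(t'[0,c)).$$

These equations persist when $c$ is increased. Thus $\simeq$ is an equivalence relation, and it is regular. Let $\overline T$ be the closure of $T$ under $\simeq$.

**Proposition 10.** *Let $\psi$ be an upward closed HyperLTL sentence such that $\Delta\psi$ is definable, and take $g$ from Proposition 9. If $F\subseteq\Sigma^\omega$ is finite and $\overline F\models\psi$, then $F\models\psi$.*

*Proof.* The case $F=\emptyset$ is trivial. By Remark 3, the $k$-tuples that enumerate a counterexample form a regular set. By (A), we may therefore assume that the traces of $F$ are ultimately periodic, with a common period $\ell$. Then $\overline F$ is regular.

For $x\in\{0,1\}^\omega$, let $D(x)$ consist of the traces $\#^iuv^\omega$ such that $uv^\omega\in\overline F$, $|v|=\ell$, and $i$ and $i+|u|$ are consecutive occurrences of $1$ in $x$. The relation $t\in D(x)$ is regular. Hence so is

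$$Z=\{x\mid x\text{ has infinitely many 1s and }D(x)\models\Delta\psi\}.$$

If the gaps between consecutive 1s of $x$ are unbounded, then removing the delays from $D(x)$ gives exactly $\overline F$. Thus $Z$ is nonempty, and it contains an ultimately periodic $x$. The gaps of this $x$ are bounded. Removing the delays from $D(x)$ therefore gives a *finite* team $F'\subseteq\overline F$ with $F'\models\psi$.

By Proposition 9, each trace of $F'$ is interchangeable with a trace of $F$. So a subteam of $F$ satisfies $\psi$, and then so does $F$. ∎

Teams do not form an elementary class, so (C) does not apply to them directly. The next proof shows that passing to $\overline T$ repairs this.

**Proposition 11.** *Let $\psi$ be an upward closed HyperLTL sentence, and let $g$ be any morphism from $\Sigma^+$ to a finite semigroup. There is $k$ such that every model $T\subseteq\Sigma^\omega$ of $\psi$ has a subteam $F$ with $|F|\le k$ and $\overline F\models\psi$.*

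*Proof.* Write $\psi=Q_1\pi_1\cdots Q_n\pi_n\,\theta$. As in the composition method [17], we define congruences $\equiv_i$ of finite index on $(\Sigma^i)^+$, for $i=n,\dots,0$.

- Put $x\equiv_ny$ if $x$ and $y$ have the same image under a fixed morphism recognising $\theta$, and their corresponding tracks have the same images under $g$.
- For $i<n$, put $x\equiv_iy$ if the extensions of $x$ by an $(i+1)$st track realise the same $\equiv_{i+1}$-classes as the extensions of $y$.

By downward induction, each $\equiv_i$ is a congruence of finite index that preserves the $g$-image of every track. The alphabet $\Sigma^0$ has one letter, so $\equiv_0$ is a congruence on lengths. Fix $r\ge1$ such that all positive multiples of $r$ are $\equiv_0$-equivalent.

Consider the finite signature with a unary symbol $C_\sigma$ for each value $\sigma$ of $g$, and an $i$-ary symbol $R_e$ for each $\equiv_i$-class $e$, where $1\le i\le n$. Structures are nonempty, and countable ones may be finite. A *presentation* of a countable structure $A$ consists of traces $t_a\in\Sigma^\omega$ for $a\in A$, not necessarily distinct, and positive multiples $c_1<c_2<\cdots$ of $r$, subject to two conditions.

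- Each $a$ satisfies exactly one $C_\sigma$, and $g(t_a[0,c_j))=\sigma$ for all large $j$.
- Each tuple $\bar a$ of length $1\le i\le n$ satisfies exactly one $R_e$, and $t_{\bar a}[c_j,c_{j+1})\in e$ for all large $j$.

Here $t_{\bar a}$ is the tuple of traces indexed by $\bar a$. The *team* of the presentation is $\{t_a\mid a\in A\}$.

*Claim 1. Every nonempty countable team is the team of a presentation.*

Enumerate the team as $t_1,t_2,\dots$, allowing repetitions. For each $s$, colour the pairs $x<y$ of positive multiples of $r$ by the following data: the values $g(t_l[0,x))$ for $l\le s$, and the classes on $[x,y)$ of all tuples of length at most $n$ from $t_1,\dots,t_s$. Ramsey's theorem gives infinite sets $H_1\supseteq H_2\supseteq\cdots$ with $H_s$ homogeneous for the $s$th colouring. Choose $c_1<c_2<\cdots$ with $c_s\in H_s$. All the relevant values are then eventually constant, and their limits define the structure.

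*Claim 2. A countable structure has a presentation iff all its finite substructures do.*

Presentations restrict to substructures. For the converse, let $A=\{a_1,a_2,\dots\}$ be infinite, and let $a_i$ satisfy $C_{\sigma_i}$. For each $s$, take a sufficiently late interval in a presentation of the substructure on $a_1,\dots,a_s$. This gives words $w_{s,1},\dots,w_{s,s}$ of a common length $\ell_s$ divisible by $r$. Their tuples lie in the classes prescribed by $A$, and $\sigma_i\,g(w_{s,i})=\sigma_i$.

Put $c_1=r$ and $c_{s+1}=c_s+\ell_s$. The value $\sigma_s$ is the $g$-image of a word whose length is a positive multiple of $r$. That length is $\equiv_0$-equivalent to $c_s$, so there is a word $u_s$ of length $c_s$ with $g(u_s)=\sigma_s$. The traces $t_{a_s}=u_s\,w_{s,s}\,w_{s+1,s}\cdots$ and the numbers $c_s$ present $A$.

*Claim 3. Let $A$ and $B$ have presentations with teams $T$ and $T'$. If $A$ and $B$ agree on all first-order sentences of quantifier rank at most $n$, then $\overline T$ and $\overline{T'}$ agree on $\psi$.*

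We mark the presentation of $B$ with primes. Call $i$-tuples $\bar s$ from $\overline T$ and $\bar s'$ from $\overline{T'}$ *matched* if there are $\bar a\in A^i$, $\bar b\in B^i$ and indices $j,j'$ such that:

1. $(A,\bar a)$ and $(B,\bar b)$ agree on all formulae of quantifier rank at most $n-i$;
2. $\bar s$ coincides with $t_{\bar a}$ from position $c_j$ on, and $\bar s'$ coincides with $t'_{\bar b}$ from position $c'_{j'}$ on;
3. $\bar s[0,c_j)\equiv_i\bar s'[0,c'_{j'})$, and $\bar s[c_{j+l},c_{j+l+1})\equiv_i\bar s'[c'_{j'+l},c'_{j'+l+1})$ for all $l\ge0$.

These conditions persist when $j$ and $j'$ are increased by the same amount. The empty tuples are matched, by the choice of $r$.

Let $\bar s,\bar s'$ be matched with $i<n$, and let $s\in\overline T$, say $s\simeq t_a$. Choose $b$ so that $\bar aa$ and $\bar bb$ satisfy condition 1 for $i+1$. Then these tuples satisfy the same $R_e$, and $a$ and $b$ satisfy the same $C_\sigma$. Increase $j$ and $j'$ by the same amount until

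- $s$ coincides with $t_a$ from $c_j$ on,
- $g(s[0,c_j))=\sigma=g(t'_b[0,c'_{j'}))$, and
- from these indices on, the factors of $t_{\bar aa}$ and of $t'_{\bar bb}$ between consecutive cut points all lie in $e$.

By the definition of $\equiv_i$, there is a word $y$ of length $c'_{j'}$ with

$$(\bar s,s)[0,c_j)\equiv_{i+1}\big(\bar s'[0,c'_{j'}),\,y\big).$$

Then $g(y)=\sigma$, so the trace $s'=y\,t'_b[c'_{j'},\infty]$ satisfies $s'\simeq t'_b$. Thus $s'\in\overline{T'}$, and $\bar ss$ and $\bar s's'$ are matched. The same argument works with the two sides exchanged.

Matched $n$-tuples agree on $\theta$, by condition 3. By downward induction, matched $i$-tuples agree on $Q_{i+1}\pi_{i+1}\cdots Q_n\pi_n\,\theta$ in their respective teams. The case $i=0$ is Claim 3.

Let $\Theta$ be the universal theory that forbids, as substructures, the finite structures without a presentation. By Claim 2, its countable models are exactly the structures with a presentation. There are only finitely many types of quantifier rank $n$. Hence Claim 3 gives a first-order sentence $\xi$ such that

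$$A\models\xi\iff\overline T\models\psi$$

whenever $A$ has a presentation with team $T$.

Presentations restrict to substructures and $\psi$ is upward closed, so $\xi$ is preserved under extensions between countable models of $\Theta$. The Löwenheim–Skolem theorem, applied to a structure with a predicate for a substructure, extends this to all models. By (C), $\xi$ is equivalent modulo $\Theta$ to an existential sentence, say with $k\ge1$ variables.

Now let $T\models\psi$. If $T$ is empty, take $F=\emptyset$. Otherwise, closing a trace under Skolem functions gives a nonempty countable $T_0\subseteq T$ with $T_0\models\psi$, as in [8, Theorem 2]. By Claim 1, $T_0$ is the team of a presentation of some $A$. Since $\overline{T_0}\models\psi$, we have $A\models\xi$. So a substructure of $A$ with at most $k$ elements satisfies $\xi$, and its team is the required $F$. ∎

**Proposition 12.** *Let $\psi$ be an upward or downward closed HyperLTL sentence. If $\Delta\psi$ is definable, then $\psi$ is tame.*

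*Proof.* The formula $\Delta{\sim}\psi$ is equivalent to $(\forall\pi\,\mathsf F\neg d_\pi)\wedge{\sim}\Delta\psi$, and tameness is preserved under complement. So we may assume that $\psi$ is upward closed. By Propositions 10 and 11, there is $k$ such that every model of $\psi$ contains a model with at most $k$ traces.

Suppose that $Y\cup\{t\}\models\psi$ and $Y\cup\{t'\}\not\models\psi$. Choose a model $F\subseteq Y\cup\{t\}$ with $|F|\le k$. Then $F\cap Y$ also distinguishes $t$ from $t'$. Hence $\approx_\psi$ can be tested on teams $Y$ with at most $k$ traces.

By (2), we have $t\approx_\psi t'$ iff $Y\cup\{\#^it\}$ and $Y\cup\{\#^jt'\}$ agree on $\Delta\psi$ for all such $Y$. By Remark 3, this is a regular condition on the pair $(\#^it,\#^jt')$. Proposition 8 shows that $\approx_\psi$ has finitely many classes, all of them regular.

Let $T$ and $T'$ meet the same classes, and let $T\models\psi$. Take a finite model $F\subseteq T$, and a finite $F'\subseteq T'$ meeting the same classes as $F$. Then $F'\models\psi$, and so $T'\models\psi$. Thus $\psi$ is decomposable, and it is tame by Proposition 5. ∎

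### 3.3 The main theorems

**Theorem 13.** *For a satisfiable downward closed HyperLTL sentence $\varphi$, the following are equivalent.*

1. $\mathrm{TeamLTL}(\veebar,\varphi)\le\mathrm{HyperLTL}$.
2. *$\Delta\varphi$ is definable.*
3. *$\varphi$ is tame.*
4. $\mathrm{TeamLTL}(\veebar,\varphi)\le\forall^*\mathrm{HyperLTL}$.

*Proof.* Clearly 4 implies 1, and 1 implies 2. Proposition 12 shows that 2 implies 3. All formulae of $\mathrm{TeamLTL}(\veebar,\varphi)$ are downward closed and true in the empty team. If $\varphi$ is tame, they are tame by Proposition 7, and Proposition 6 gives 4. ∎

**Theorem 14.** *For an arbitrary HyperLTL sentence $\varphi$, the following are equivalent.*

1. $\text{left-dc-}\mathrm{TeamLTL}({\sim},\varphi)\le\mathrm{HyperLTL}$.
2. *$\varphi$ is tame.*
3. $\text{left-dc-}\mathrm{TeamLTL}({\sim},\varphi)\le\mathrm{BC}(\forall^*\mathrm{HyperLTL})$.

*Proof.* By Propositions 6 and 7, condition 2 implies 3, and 3 clearly implies 1.

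Assume 1. For a formula $\eta$ of the logic, put $\Diamond\eta=\top\vee\eta$. This says that some subteam satisfies $\eta$, so it is upward closed. Both $\Diamond\eta$ and $\Delta\Diamond\eta$ belong to the logic and are therefore definable. By Proposition 12, every $\Diamond\eta$ is decomposable.

We first treat finite teams. Let $\Sigma$ be the alphabet of $\varphi$. For $t\in\Sigma^\omega$ and a fresh proposition $a$, let $t^a$ be $t$ with $a$ added to its first letter. The formula $\varphi_a=a\vee(\neg a\wedge\varphi)$ says that the traces not marked by $a$ form a model of $\varphi$. With a second fresh proposition $b$, let

$$\eta={\sim}\neg a\;\wedge\;{\sim}\neg b\;\wedge\;\varphi_b\;\wedge\;{\sim}\varphi_a.$$

For $s,t\in\Sigma^\omega$ we then have

$$\Sigma^\omega\cup\{s^a,t^b\}\models\Diamond\eta\iff Y\cup\{s\}\models\varphi\text{ and }Y\cup\{t\}\not\models\varphi\text{ for some }Y\subseteq\Sigma^\omega.$$

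This condition fails when $s=t$. Hence it also fails whenever $s^a$ and $t^a$ lie in the same block of $\Diamond\eta$. By symmetry, such $s$ and $t$ satisfy $s\approx_\varphi t$. Pulling the blocks back along $t\mapsto t^a$ gives a partition of $\Sigma^\omega$ into regular sets $K_1,\dots,K_m$ of interchangeable traces. Finite teams that meet the same $K_j$ therefore agree on $\varphi$.

Now let $T\subseteq\Sigma^\omega$ be infinite, and put $J=\{j\mid T\cap K_j\ne\emptyset\}$. Let $\varphi'$ be whichever of $\varphi$ and ${\sim}\varphi$ holds in $T$. Mark the traces of $T\cap K_j$ with a fresh proposition $q_j$. The marked team satisfies

$$\Diamond\Big(\varphi'\wedge\bigwedge_{j\in J}{\sim}\neg q_j\Big).$$

This property is decomposable, so a finite subteam satisfies it too. Thus $T$ agrees on $\varphi$ with a finite subteam that meets exactly the same sets $K_j$. It follows that $\varphi$ is decomposable. As $\Delta\varphi$ is definable by assumption, $\varphi$ is tame by Proposition 5. ∎

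**Corollary 15.** *The tame properties form the largest team-closed class of HyperLTL-definable properties.*

*Proof.* They form such a class by Propositions 6 and 7. If $\varphi$ belongs to any such class, then so does every formula of $\text{left-dc-}\mathrm{TeamLTL}({\sim},\varphi)$, and Theorem 14 applies. ∎

**Remark 16.** For arbitrary sentences, definability of $\Delta\varphi$ does not imply tameness. Call a trace red if it satisfies $\mathsf{GF}q$, and blue otherwise. Write $t\prec t'$ if, for all large $i$, $p\in t[i+1]$ implies $p\in t'[i]\cap t'[i+1]\cap t'[i+2]$. Let $\varphi$ be a sentence stating that

- both colours occur, and all traces satisfy $\mathsf{GF}p\wedge\mathsf{GF}\neg p$;
- traces of different colours are $\prec$-comparable;
- whenever $t\prec t'$ have different colours, there is a chain $t\prec s'\prec s\prec t'$ of alternating colours.

On traces satisfying $\mathsf{GF}p\wedge\mathsf{GF}\neg p$, the relation $\prec$ is a strict partial order. In a model of $\varphi$, traces of different colours are joined by arbitrarily long $\prec$-chains. Their order therefore survives adding or deleting finite prefixes, and so do their colours. It follows that $\Delta\varphi$ is equivalent to $\varphi\wedge\forall\pi\,\mathsf F\neg d_\pi$.

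The same chains show that $\varphi$ has no finite model. For an infinite model, take for each rational $\rho\in(0,1)$ a trace on which $p$ holds exactly within distance $\rho j$ of $4^j$, for $j\ge1$, and make both colours dense. So $\varphi$ is not decomposable.

### 3.4 Comparison with the one-variable fragments

The Boolean closure of one-variable HyperLTL is obtained by allowing the period of a single trace to be pumped. Consider the following variant of (P2).

- **(P2′)** The teams $Y\cup\{x(u^Ny)^\omega\}$ and $Y\cup\{x(u^{N+1}y)^\omega\}$ agree on $\varphi$, for all $Y,x,y$ and nonempty $u$.

**Proposition 17.** *A property $\varphi$ is expressible in $\mathrm{BC}(\forall\mathrm{HyperLTL})$ iff it is decomposable and satisfies (P1) and (P2′) for some $N$. If it is also downward closed and satisfiable, it is expressible in $\mathrm{PBC}(\forall\mathrm{HyperLTL})$.*

*Proof.* For necessity, apply (B) to the finitely many LTL formulae involved.

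Conversely, each set $S_Y=\{t\in\Sigma^\omega\mid Y\cup\{t\}\models\varphi\}$ is a union of blocks. So there are finitely many such sets, and they are regular. By (P1), (P2′) and (B) they are LTL-definable. The $\approx_\varphi$-classes are Boolean combinations of them, and are thus defined by LTL formulae $\alpha_1,\dots,\alpha_l$.

Every team agrees on $\varphi$ with a finite subteam that meets the same blocks. Hence the truth of $\varphi$ depends only on which $\alpha_j$ are realised, and $\varphi$ is a Boolean combination of the sentences $\forall\pi\,\neg\alpha_j(\pi)$. In the downward closed case, $\varphi$ is the disjunction of the sentences $\forall\pi\bigvee_{j\in J}\alpha_j(\pi)$, where $J$ ranges over the sets of classes realised by models of $\varphi$. ∎

A matrix is a *safety property* if the set of tuples satisfying it is topologically closed.

**Theorem 18.**

1. *There is a tame sentence $\kappa$ with two universal quantifiers that is not expressible in $\mathrm{BC}(\forall\mathrm{HyperLTL})$. Hence adding $\kappa$ properly extends both TeamLTL($\veebar$) and left-dc-TeamLTL($\sim$) within HyperLTL.*
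2. *Every tame sentence whose matrix is a safety property is expressible in left-dc-TeamLTL($\sim$). If it is also downward closed and satisfiable, it is expressible in TeamLTL($\veebar$).*

*Proof.* For the first part, let

$$\kappa=\forall\pi\forall\pi'\,\Big(\mathsf{FG}(q_\pi\leftrightarrow\mathsf X\neg q_\pi)\to\big(\mathsf{FG}(p_{\pi'}\to q_\pi)\vee\mathsf{FG}(p_{\pi'}\to\neg q_\pi)\big)\Big).$$

Let $C$ be the set of traces on which $q$ eventually alternates. Let $D$ be the set of traces on which $p$ eventually occurs at positions of at most one parity. Then $T\models\kappa$ iff $T\cap C=\emptyset$ or $T\subseteq D$, so $\kappa$ is decomposable. Membership in $C$ and $D$ is unaffected by adding or deleting a finite prefix. Thus $\Delta\kappa$ is equivalent to $\kappa\wedge\forall\pi\,\mathsf F\neg d_\pi$, and $\kappa$ is tame by Proposition 5.

However, the team $\{(\{q\}\emptyset)^\omega,(\emptyset^N\{p\})^\omega\}$ satisfies $\kappa$ exactly when $N$ is odd. So (P2′) fails for every $N$. The first part now follows from Proposition 17, Theorems 13 and 14, and the equivalences of [11].

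For the second part, let $\varphi$ be tame with a safety matrix. We verify (P2′). By decomposability we may assume that $Y$ is finite. Expanding the quantifiers over $Y\cup\{t\}$ writes $S_Y$ as a finite positive Boolean combination of closed sets, so $S_Y$ is closed.

Suppose that $x(u^Ny)^\omega\in S_Y$. By (P1), the traces $x(u^{N+1}y)^j(u^Ny)^\omega$ belong to $S_Y$ for all $j$. They converge to $x(u^{N+1}y)^\omega$, which therefore belongs to $S_Y$. The converse is symmetric. Proposition 17 and [11] complete the proof. ∎

**Corollary 19.** *Given a $\forall^*\mathrm{HyperLTL}$ sentence $\varphi$, it is decidable whether $\varphi$ is tame, and hence whether $\mathrm{TeamLTL}(\veebar,\varphi)\le\mathrm{HyperLTL}$.*

*Proof.* If $\varphi$ has $n$ quantifiers, every violation of $\varphi$ is witnessed by at most $n$ traces. As in Proposition 12, the relation $\approx_\varphi$ can then be tested on teams of at most $n$ traces, so it is effectively regular. The final paragraphs of the proofs of Propositions 8 and 12 show that $\varphi$ is decomposable if $\approx_\varphi$ has finite index. The converse is clear.

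A regular equivalence relation has finite index iff it is a finite union of products of regular languages. This is decidable by a theorem of Löding and Spinrath [14]. If the index is finite, compute the $m$ classes by repeatedly choosing an ultimately periodic trace outside the classes already found. Then construct $L_{2m}(\varphi)$, and apply Proposition 5 and (B). ∎

## 4 Conclusion

We determined which HyperLTL sentences can be added as atoms to the left-downward closed fragment of TeamLTL($\sim$), and which downward closed sentences can be added to TeamLTL($\veebar$), without leaving HyperLTL. In both cases the truth of the atom may depend only on which of finitely many regular sets of traces the team meets. Even the atom $\forall\pi\forall\pi'\,\mathsf G(p_\pi\leftrightarrow p_{\pi'})$ is excluded, since it has infinitely many interchangeability classes. The largest team-closed fragment of HyperLTL and the Boolean closure of one-variable HyperLTL differ in a single condition: periods are pumped simultaneously in the former and separately in the latter.

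Our proofs use fresh propositions and equivalence over all teams. We do not know what the answer is over a fixed finite set of propositions, or over the trace sets of finite Kripke structures. It also remains open which atoms that are neither downward nor upward closed can be added in the absence of $\sim$, and whether the tame properties have a natural syntax.

## References

1. E. Bartocci, T. Ferrère, T. A. Henzinger, D. Nickovic, A. Oliveira da Costa. Flavours of sequential information flow. arXiv:2105.02013, 2021.
2. L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and decidability of temporal logics for asynchronous hyperproperties. CONCUR 2022. arXiv:2207.02956.
3. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, Stanford University Press, 1962.
4. O. Carton, C. Choffrut, S. Grigorieff. Decision problems among the main subfamilies of rational relations. *RAIRO Theoretical Informatics and Applications* 40, 2006.
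5. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
6. M. R. Clarkson, F. B. Schneider. Hyperproperties. *Journal of Computer Security* 18, 2010.
7. V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, Amsterdam University Press, 2008.
8. B. Finkbeiner, M. Zimmermann. The first-order logic of hyperproperties. STACS 2017. arXiv:1610.04388.
9. W. Hodges. *Model Theory*. Cambridge University Press, 1993.
10. J. Kontinen, M. Sandström, J. Virtema. Set semantics for asynchronous TeamLTL: Expressivity and complexity. MFCS 2023. arXiv:2304.10915.
11. J. Kontinen, M. Sandström, J. Virtema. A remark on the expressivity of asynchronous TeamLTL and HyperLTL. arXiv:2406.04833, 2024.
12. A. Krebs, A. Meier, J. Virtema, M. Zimmermann. Team semantics for the specification and verification of hyperproperties. MFCS 2018.
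13. P. Lindström. On extensions of elementary logic. *Theoria* 35, 1969.
14. C. Löding, C. Spinrath. Decision problems for subclasses of rational relations over finite and infinite words. *Discrete Mathematics and Theoretical Computer Science* 21, 2019. arXiv:1803.06140.
15. D. Perrin, J.-É. Pin. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.
16. A. Pnueli. The temporal logic of programs. FOCS 1977.
17. S. Shelah. The monadic theory of order. *Annals of Mathematics* 102, 1975.
18. J. Virtema, J. Hofmann, B. Finkbeiner, J. Kontinen, F. Yang. Linear-time temporal logic with team semantics: Expressivity and complexity. FSTTCS 2021. arXiv:2010.03311.
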